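# Memory Bounds for One-Pass Anisotropic Norm Tests of Linear Discrete Time Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deciding whether the $a$-anisotropic norm of a linear discrete time varying system on $[0,N]$ is below a threshold, when the coefficients are read once, in order of time. For a fixed value of its free parameter, the anisotropic norm bounded real lemma propagates $\kappa=n(n+1)/2+1$ real numbers, where $n$ is the state dimension. However, the right parameter depends on future coefficients. We bound the resulting cost over all tests which update a real vector continuously, for coefficients in a known compact set. For every $0<a<\infty$ and fixed system dimensions, the least memory of an exact test grows linearly in $N$. With relative tolerance $\varepsilon\to0$ and $L=\ln(1/\varepsilon)$, the least memory sufficient for all horizons is $(2+o(1))\kappa L/\ln L$ if $a$ is fixed. It lies between $\kappa L^2/170$ and $24\kappa L^2$ if the anisotropy per time step is fixed. The lower bounds apply even to systems without dynamics. The upper bounds are achieved by Riccati recursions in exact arithmetic.

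## 1. Introduction

The anisotropic norm is the worst-case root mean square gain of a system over noises whose entropy theoretic deviation from Gaussian white noise is at most $a$. The theory goes back to Semyonov et al. (1994) and is surveyed by Kurdyukov et al. (2021). The extreme cases $a=0$ and $a=\infty$ give a scaled $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm. For a time varying system, a bound on either extreme norm can be checked by one forward Lyapunov or Riccati equation, so each coefficient can be discarded after use.

For $0<a<\infty$, Vladimirov et al. (2006) computed the norm from coupled equations running in opposite directions of time. The anisotropic norm bounded real lemma (ANBRL) of Maximov et al. (2012) replaced them by a forward Riccati equation and a determinant inequality. This criterion is recursive once a scalar parameter has been chosen, but the choice involves the whole horizon. The convex formulation for time invariant systems (Tchaikovsky et al., 2011) retains the parameter as a decision variable. Finite horizon filtering has also been reduced to convex optimization (Timin et al., 2019).

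The present paper asks how far ANBRL can be improved towards a criterion which needs neither a second pass nor advance knowledge of the coefficients. We show that no exact continuous recursion of horizon-independent dimension exists. Approximate ones do exist. We find their least dimension asymptotically for a fixed anisotropy level, and up to an absolute constant for a fixed anisotropy rate. In the latter case, running ANBRL on a geometric grid of parameters takes of the order of $1/\varepsilon$ Riccati equations, whereas the optimal memory is that of $\Theta(\ln^2(1/\varepsilon))$ equations.

We know of no earlier memory bounds for this problem. Lower bounds in related models concern polynomial equations with distributed data (Luo and Tsitsiklis, 1991), singular values of streamed matrices (Li and Woodruff, 2016), and online convolution (Andersson and Yehudayoff, 2025).

Several of our tools are classical. The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore et al. (1989). Geometrically spaced nodes are due to Newman (1964), and multipoint Padé approximants of Markov functions were studied by Gonchar and López Lagomasino (1978). The decay rate in Section 5 is akin to the conjugate gradient estimate of Kaporin (1994), which also involves a ratio of arithmetic and geometric means of eigenvalues.

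Section 2 recalls the norm and ANBRL. Section 3 defines recursive tests and states the main theorem. Section 4 proves the lower bounds, and Sections 5 and 6 construct the tests. Section 7 concludes. The Appendix proves two subsidiary lemmas.

## 2. Class of systems and their anisotropic norm

Let $F$ be the system
$$
x_{k+1}=A_kx_k+B_kw_k,\qquad z_k=C_kx_k+D_kw_k,\qquad x_0=0,
$$
on $[0,N]$, with state, input and output dimensions $n\ge0$, $m\ge1$ and $r\ge1$. We identify $F$ with its input-output matrix. Put $\ell:=m(N+1)$ and $\Lambda:=F^{\rm T}F$. The eigenvalues of $\Lambda$ are $\lambda_1,\dots,\lambda_\ell$, and the largest is $\lambda_{\max}$.

The anisotropy of a random input $W\in\mathbb R^\ell$ with differential entropy $\mathbf h(W)$ is $\frac\ell2\ln(2\pi e\,\mathbf E|W|^2/\ell)-\mathbf h(W)$. The squared $a$-anisotropic norm $\nu(F)$ is the supremum of $\mathbf E|FW|^2/\mathbf E|W|^2$ over inputs of anisotropy at most $a$. Since centred Gaussian laws maximize entropy for given second moments,
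$$
\nu(F)=\max\{\operatorname{Tr}(\Lambda\Sigma)/\ell:\ \Sigma\succ0,\ \operatorname{Tr}\Sigma=\ell,\ -\ln\det\Sigma\le2a\}. \tag{1}
$$

Let $0<a<\infty$ and $\rho:=e^{-2a/\ell}$. For $t>\lambda_{\max}$, define $G(t):=-\ln\det(I-\Lambda/t)$ and
$$
f(t):=t-\rho\det(tI-\Lambda)^{1/\ell}=t\big(1-e^{-(2a+G(t))/\ell}\big). \tag{2}
$$
Note that $f(t)/t$ is nonincreasing. Also put $\psi(y):=y-1-\ln y\ge0$. The next lemma restates results of Vladimirov et al. (2006) and Maximov et al. (2012).

**Lemma 1.**

(a) $\nu(F)=\inf_{t>\lambda_{\max}}f(t)$.

(b) Suppose $t>\max(\lambda_{\max},g)$ and the numbers $y_i:=(t-g)/(t-\lambda_i)$ satisfy
$$
\sum_i y_i=\ell,\qquad \sum_i\psi(y_i)=2a. \tag{3}
$$
Then $\nu(F)=f(t)=g$. Such $t$ and $g$ exist unless $\Lambda$ is scalar.

*Proof.* For $\Sigma$ admissible in (1), the arithmetic-geometric mean inequality gives $\operatorname{Tr}((tI-\Lambda)\Sigma)/\ell\ge\rho\det(tI-\Lambda)^{1/\ell}$. Hence $\nu(F)\le f(t)$. Under (3), the matrix $\Sigma=(t-g)(tI-\Lambda)^{-1}$ is admissible and $\operatorname{Tr}(\Lambda\Sigma)/\ell=g=f(t)$.

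For nonscalar $\Lambda$, define $g$ by the first equation in (3). Then $\sum\psi(y_i)$ is continuous in $t$, tends to $\infty$ as $t\downarrow\lambda_{\max}$, and tends to $0$ as $t\to\infty$. Thus (3) is solvable. For scalar $\Lambda$, assertion (a) follows by letting $t\downarrow\lambda_{\max}$. ∎

With its parameter written as $q=1/t$, the recursion of ANBRL is
$$
\begin{aligned}
S_k&=I-C_kR_kC_k^{\rm T}-D_kD_k^{\rm T}/t,\\
M_k&=A_kR_kC_k^{\rm T}+B_kD_k^{\rm T}/t,\\
R_{k+1}&=A_kR_kA_k^{\rm T}+B_kB_k^{\rm T}/t+M_kS_k^{-1}M_k^{\rm T},\\
G_{k+1}&=G_k-\ln\det S_k,
\end{aligned} \tag{4}
$$
with $R_0=0$ and $G_0=0$. Maximov et al. (2012, Section 5) show that $S_0,\dots,S_N\succ0$ if and only if $t>\lambda_{\max}$, and that then $G_{N+1}=G(t)$.

We abbreviate (4) as $Y_{k+1}=\Phi_k(Y_k,t)$, where $Y_k:=\operatorname{diag}(R_k,G_k)$, and call the step *defined* if $S_k\succ0$. The matrix $Y_k$ has
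$$
\kappa:=n(n+1)/2+1
$$
free entries.

## 3. Recursive tests and their order

Fix $n,m,r,N,a$, a threshold $\gamma>0$, and a compact set $\Theta$ containing all the quadruples $(A_k,B_k,C_k,D_k)$.

**Definition 1.** A *recursive test of order $d$* consists of an initial state $\xi_0\in\mathbb R^d$, updates
$$
\xi_{k+1}=\phi_k(\xi_k,A_k,B_k,C_k,D_k)\in\mathbb R^d,
$$
and an arbitrary accepting set for $\xi_{N+1}$. Each $\phi_k$ is continuous on its domain, and a system which leaves the domain is rejected. The test has *tolerance* $\varepsilon\in[0,1)$ if it rejects whenever $\nu(F)\ge\gamma^2$ and accepts whenever $\nu(F)<(1-\varepsilon)\gamma^2$.

Let $d(N,a,\varepsilon)$ be the least order for which such a test exists for every compact $\Theta$. By scaling, it does not depend on $\gamma$. The updates may depend on all the fixed data and need not resemble a Riccati equation. For $a=0$ and $a=\infty$, the Lyapunov and Riccati equations are exact tests of order at most $\kappa$.

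**Theorem 1.** Fix $n\ge0$ and $m,r\ge1$, and put $L:=\ln(1/\varepsilon)$.

(a) For all $0<a<\infty$ and $N\ge2$,
$$
\kappa\Big\lfloor\frac{N-2}{n+1}\Big\rfloor\le d(N,a,0)\le\kappa m(N+1).
$$

(b) For every fixed $0<a<\infty$, as $\varepsilon\to0$,
$$
\sup_N d(N,a,\varepsilon)=(2+o(1))\,\frac{\kappa L}{\ln L}.
$$

(c) For every fixed $\alpha>0$ and all sufficiently small $\varepsilon>0$,
$$
\frac{\kappa L^2}{170}\le\sup_N d\big(N,\alpha(N+1),\varepsilon\big)\le\sup_{N,a}d(N,a,\varepsilon)\le24\kappa L^2.
$$

Before turning to the proof, consider scalar gains $z_k=D_kw_k$, for which $n=0$ and $m=r=1$. The $\mathcal H_2$ and $\mathcal H_\infty$ norms require a running sum and a running maximum. By (a), an exact test at any intermediate anisotropy level must store at least $N-2$ numbers, although there are only $N+1$ gains.

## 4. Lower bounds

We take $\gamma=1$. The idea is that the last coefficients of the system can place the minimum of (2) at a point of our choice. The test must therefore remember the solution of (4) at all such points.

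### 4.1 A family of systems

Only the first input and output channels are used, so we treat $B_k$ as a column, $C_k$ as a row and $D_k$ as a scalar. All $A_k$ equal $I_n$. Choose distinct $\mu_1,\dots,\mu_J\ge0$ and a number $\tau>0$, and put
$$
p:=(n+1)J,\qquad \bar\mu:=\max_j\mu_j+2\tau J.
$$
We assume $N\ge p+2$.

The parameter $U=(u_j,U_j)_{j=1}^J$ consists of scalars $u_j$ and symmetric $n\times n$ matrices $U_j$. It ranges over the unit ball of the norm $\|U\|:=\max_j\max(|u_j|,\|U_j\|)$, where $\|U_j\|$ is the spectral norm. This ball has dimension $\kappa J$.

The *head* of the system occupies steps $0,\dots,p-1$ and has $C_k=0$.

- In the first $J$ steps, $B_k=0$ and the $D_k$ are the square roots of the ordered eigenvalues of $\operatorname{diag}(\mu_j)+vv^{\rm T}$, where $v_j=\sqrt{\tau(1+u_j)}$.
- For each $j$, there follow $n$ steps with $D_k=\sqrt{\mu_j}$, in which $B_k$ runs through the columns of $\sqrt{\tau(I+U_j)}$.

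The head depends continuously on $U$. The *tail* has $B_k=0$. At step $p$, it has $C_p=c^{\rm T}$ with $|c|\le1$, and $D_p=0$. In the remaining $N-p$ steps, $C_k=0$ and the gains $D_k$ are free.

The matrix $\Lambda$ is block diagonal. Its spectrum consists of $N-p$ free eigenvalues $D_k^2$, a further $\ell-N$ zeros, and $p$ *head eigenvalues* in $[0,\bar\mu]$. By the determinant formula for rank-one updates, the head eigenvalues are the roots of
$$
\prod_j(t-\mu_j)^{n+1}\Big(1-\tau\sum_j\frac{1+u_j}{t-\mu_j}\Big)\Big(1-\tau\sum_j\frac{c^{\rm T}(I+U_j)c}{t-\mu_j}\Big). \tag{5}
$$

Given $t>\max(1,\bar\mu)$, we seek free gains satisfying (3) with $g=1$. A zero eigenvalue has $y=1-1/t$. A free eigenvalue in $[0,t)$ adds an arbitrary nonnegative increment to this value. The first equation in (3) says that the increments sum to
$$
X:=\frac{\ell-p}{t}-\sum_{\rm head}(y_i-1).
$$
Let $E_-$ be the value of $\sum\psi(y_i)$ when $X$ is shared equally among the free eigenvalues. Let $E_+$ be its value when all of $X$ goes to one of them. By the intermediate value theorem, (3) can be satisfied if
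$$
X\ge0,\qquad E_-\le2a\le E_+. \tag{6}
$$

Finally, choose distinct $t_1,\dots,t_J>\max(1,\bar\mu)$ and form the Cauchy matrix $\Gamma:=(1/(t_i-\mu_j))$. Lagrange interpolation gives
$$
|(\Gamma^{-1})_{ji}|=\frac{\prod_l(t_i-\mu_l)\prod_{l\ne i}(t_l-\mu_j)}{\prod_{l\ne i}|t_i-t_l|\prod_{l\ne j}|\mu_j-\mu_l|}. \tag{7}
$$
With $\|\Gamma^{-1}\|$ denoting the largest absolute row sum, put
$$
\varepsilon_*:=\frac{(\min_it_i-1)\,\tau}{\ell\,\|\Gamma^{-1}\|}.
$$

**Lemma 2.** Suppose that:

(i) condition (6) holds at every $t_i$ for all choices of head eigenvalues in $[0,\bar\mu]$;

(ii) every head, followed by the zero tail ($c=0$ and zero gains), has $\nu(F)<1-\varepsilon$.

Then any test with tolerance $\varepsilon$ reaches different states $\xi_p$ after heads with $\|U-U'\|>2\varepsilon/\varepsilon_*$. If $\varepsilon<\varepsilon_*$, then $d(N,a,\varepsilon)\ge\kappa J$.

*Proof.* All the coefficients used below lie in one compact set, which we take as $\Theta$. By (ii), no head is rejected, so $\xi_p$ is a continuous function on the whole ball.

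Put $\eta:=\tau\|U-U'\|/(2\|\Gamma^{-1}\|)$. We claim that, for some $t_i$ and $c$, the logarithms of (5) for $U$ and $U'$ differ by at least $\eta$. At each $t_i$, both brackets in (5) lie in $(0,1]$, where $|\ln x-\ln x'|\ge|x-x'|$.

If $\|U-U'\|=|u_j-u_j'|$ for some $j$, the first brackets differ by at least $2\eta$ at some $t_i$, and we take $c=0$. Otherwise, choose $j$ and a unit vector $c$ with $|c^{\rm T}(U_j-U_j')c|=\|U-U'\|$. The second brackets then differ by at least $2\eta$ at some $t_i$. By the triangle inequality, either this $c$ or $c=0$ proves the claim.

Use (i) to tune the free gains for the head with the smaller value of (5). By Lemma 1(b), this system has $\nu=f(t_i)=1$ and must be rejected. With the same tail, the other head gives
$$
\nu\le t_i-(t_i-1)e^{\eta/\ell}\le1-\varepsilon_*\|U-U'\|/2<1-\varepsilon
$$
and must be accepted. The two states are therefore different.

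If $d<\kappa J$, the Borsuk–Ulam theorem provides $U$ with $\|U\|=1$ and $\xi_p(U)=\xi_p(-U)$. This is impossible when $\varepsilon<\varepsilon_*$. ∎

### 4.2 Exact tests

Take $J=\lfloor(N-2)/(n+1)\rfloor$, which we may assume positive. If all head eigenvalues vanish, then $X>0$ and
$$
E_+=(\ell-1)\psi(1-1/t)+\psi(1+(\ell-1)/t).
$$
This decreases strictly from $\infty$ to $0$ on $t>1$. Also $E_-<E_+$, because $\psi$ is strictly convex and $N-p\ge2$. Hence (6) holds strictly on an interval just to the left of the root of $E_+=2a$.

Choose the $t_i$ in this interval. By continuity, (i) holds if the $\mu_j$ and $\tau$ are small enough. So does (ii) with $\varepsilon=0$, since the zero tail gives $\nu\le\bar\mu<1$. As $\varepsilon_*>0$, Lemma 2 proves the lower bound in Theorem 1(a).

### 4.3 Fixed anisotropy level

For large $J$, put $N+1=J^8$, $T=J^6$, $\beta=\sqrt{a/(16p)}$, and
$$
t_i=T(1+i/J),\qquad \mu_j=T\beta j/J,\qquad \tau=T\beta/(2J).
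$$
Then $\bar\mu=2T\beta$. For $t\in[T,2T]$, each head eigenvalue $\lambda$ satisfies $|y-1|=|\lambda-1|/(t-\lambda)\le4\beta$. Since $\psi(y)\le(y-1)^2$ near $1$, the head contributes at most $16p\beta^2=a$ to $E_\pm$.

Next, $X$ is positive and of exact order $J^2$. If it is shared equally, all the other $y_i$ are $1+O(J^{-6})$. Thus $E_-\le a+O(J^{-4})$, while $E_+\ge\psi(1-1/t+X)\to\infty$. This proves (i).

For the zero tail, $G(t)\le p\ln2$ and $f(t)\le t(2a+G(t))/\ell=O(1/J)$. This proves (ii) for $\varepsilon\le1/2$.

To estimate (7), we use
$$
\prod_{l\ne i}\frac{|i-l|}J=\frac{(i-1)!\,(J-i)!}{J^{J-1}}\ge\frac{(J-1)!}{(2J)^{J-1}}\ge(2e)^{1-J}.
$$
It follows that $\|\Gamma^{-1}\|\le2TJ(16e^2/\beta)^{J-1}$, whence
$$
\ln(1/\varepsilon_*)\le\tfrac12J\ln J+O(J).
$$
For any fixed $0<b<2$, the choice $J=\lfloor bL/\ln L\rfloor$ therefore gives $\varepsilon<\varepsilon_*$ for small $\varepsilon$. This proves the lower bound in Theorem 1(b).

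### 4.4 Fixed anisotropy rate

Now $a=\alpha(N+1)$, so that $\rho=e^{-2\alpha/m}$ is fixed. For $t>1$, define
$$
e_+(t):=-m\ln\Big(1-\frac1t\Big),\qquad e_-(t):=-(m-1)\ln\Big(1-\frac1t\Big)-\ln\Big(1+\frac{m-1}t\Big).
$$
Here $e_-<e_+$, and $e_+$ decreases strictly through $2\alpha$ at $t=1/(1-\rho)$. Hence $e_-<2\alpha<e_+$ on some interval $[t_0,t_0+h]\subset(1,1/(1-\rho))$ with $0<h\le1$.

Put $x_j=he^{-j/\sqrt J}$ and
$$
t_j=t_0+x_j,\qquad \mu_j=t_0-x_j,\qquad \tau=\frac{x_J}{2J},\qquad N+1=\big\lceil e^{2\sqrt J}\big\rceil.
$$
Then $\bar\mu=t_0$, and the head values $y_i$ lie in $[1-1/t_0,\ t_0/x_J]$. Their contributions to $\sum y_i$ and $\sum\ln y_i$ are $O(Je^{\sqrt J})=o(N)$. Therefore, uniformly over $t=t_j$ and the head eigenvalues,
$$
\frac X{N+1}=\frac mt+o(1),\qquad \frac{E_\pm}{N+1}=e_\pm(t)+o(1).
$$
This proves (i). For the zero tail, $G(t_1)=o(N)$, so $f(t_1)\le(t_0+h)(1-\rho)+o(1)$. This proves (ii) for small $\varepsilon$.

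The entry (7) now equals $4x_ix_j\pi_i\pi_j/(x_i+x_j)\le2\pi_i\pi_j$, where $\pi_i:=\prod_{l\ne i}(x_i+x_l)/|x_i-x_l|$. Moreover,
$$
\ln\pi_i\le2\sum_{k\ge1}\ln\coth\frac k{2\sqrt J}\le2\sqrt J\int_0^\infty\ln\coth\frac u2\,du=\frac{\pi^2}2\sqrt J.
$$
Consequently, $\ln(1/\varepsilon_*)\le(\pi^2+3)\sqrt J+O(\ln J)$. Since $\pi^2+3<13$, we may take $J=\lfloor L^2/169\rfloor$. This proves the lower bound in Theorem 1(c).

**Remark.** The first assertion of Lemma 2 does not use continuity, so it also applies to deterministic one-pass tests with finitely many states. Take the family constructed for tolerance $\sqrt\varepsilon$, for which $\varepsilon_*>\sqrt\varepsilon$. By comparison of volumes, its ball contains at least $(2\sqrt\varepsilon)^{-\kappa J}$ points at mutual distances exceeding $2\sqrt\varepsilon$. At the corresponding horizons, any such test with tolerance $\varepsilon$ needs $\Omega(\kappa L^2/\ln L)$ bits in case (b) and $\Omega(\kappa L^3)$ bits in case (c).

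## 5. Tests based on Taylor coefficients

Expand (4) in powers of $q=1/t$. Since $Y_k=O(q)$ and $S_k=I+O(q)$, the coefficients of $q,\dots,q^J$ in $Y_k$ obey a closed polynomial recursion of order $\kappa J$. In view of $G(1/q)=\sum_{j\ge1}q^j\operatorname{Tr}(\Lambda^j)/j$, this recursion computes
$$
\operatorname{Tr}\Lambda,\ \dots,\ \operatorname{Tr}(\Lambda^J). \tag{8}
$$
For $J=\ell$, these traces determine the spectrum. This completes the proof of Theorem 1(a).

**Lemma 3.** There is a constant $K>0$, depending only on $a$, with the following property. Suppose $J\ge\max(2,K)$ and $\eta:=2e^K(eK/J)^{J/2}\le1/2$. If $F$ and $F'$ have the same $\ell$ and the same traces (8), then $\nu(F')\le(1+\eta/a)\nu(F)$.

*Proof.* If $\Lambda$ is scalar, the first two traces force $\Lambda'=\Lambda$. Otherwise, scale both systems so that $\nu(F)=1$, and take $t$ from Lemma 1(b). Put
$$
x_i:=\frac{1-\lambda_i}{t-1}=\frac1{y_i}-1,\qquad \Delta(s):=\prod_i(1+sx_i)e^{-sx_i}.
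$$
Define $\widetilde x_i$ and $\widetilde\Delta$ from the eigenvalues of $\Lambda'$, using the same $t$.

By (3), every $y_i$ lies in the compact set $\{y>0:\psi(y)\le2a\}$. On this set, with $x=1/y-1$, both $x^2$ and $x-\ln(1+x)$ are bounded by a constant multiple of $\psi(y)$. Hence there is $K=K(a)$ such that
$$
\sum_i\widetilde x_i^{\,2}=\sum_ix_i^2\le K,\qquad \Delta(s)\ge\Delta(1)\ge e^{-K}\quad(0\le s\le1).
$$

Carleman's inequality $|(1+z)e^{-z}|\le e^{|z|^2/2}$ bounds $|\Delta|$ and $|\widetilde\Delta|$ by $e^{K|s|^2/2}$ for complex $s$. By (8), the difference $\Delta-\widetilde\Delta$ has a zero of order greater than $J$ at the origin. The Schwarz lemma on the disc of radius $\sqrt{J/K}$ gives
$$
|\Delta(s)-\widetilde\Delta(s)|\le2(eK/J)^{J/2}\le\eta\Delta(s)\qquad(0\le s\le1).
$$

Thus $\widetilde\Delta$ has no zero in $[0,1]$, which means $tI\succ\Lambda'$. Since the first traces agree,
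$$
\frac{\det(tI-\Lambda')}{\det(tI-\Lambda)}=\frac{\widetilde\Delta(1)}{\Delta(1)}\ge1-\eta\ge e^{-2\eta}.
$$
Lemma 1 now yields $\nu(F')\le t-(t-1)e^{-2\eta/\ell}\le1+2\eta(t-1)/\ell$. Finally, $f(t)=1$ implies $t-1\le\rho t$, and so $t-1\le\rho/(1-\rho)\le\ell/(2a)$. ∎

Let the test accept when its traces (8) coincide with those of some system having $\nu<(1-\varepsilon)\gamma^2$. If $\eta\le\min(1/2,a\varepsilon)$, every accepted system has $\nu<(1-\varepsilon^2)\gamma^2$. This condition on $\eta$ is met with $J=(2+o(1))L/\ln L$, independently of $N$. Theorem 1(b) is proved.

## 6. A test with moving nodes

It remains to construct a test whose order is bounded uniformly in $a$ and $N$. It stores a rational approximation of $t\mapsto Y_k(t)$, with interpolation nodes which follow the top of the spectrum. The approximation is arranged so that errors accrue only when the nodes move, rather than at each of the $N+1$ steps.

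### 6.1 Markov functions

Normalize $(1-\varepsilon)\gamma^2=1$, and put
$$
\delta:=\varepsilon/9,\qquad K:=\lceil2\log_2(1/\delta)\rceil,\qquad J:=\lceil K\ln(2e/\delta)\rceil,\qquad s:=2J+4.
$$
Let $\mathcal M(\theta)$ be the class of Markov functions
$$
Y(t)=\operatorname{diag}(R(t),G(t))=\int_{[0,\theta]}\frac{d\mu(\lambda)}{t-\lambda},\qquad t>\theta,
$$
where $\mu$ is a block diagonal positive semidefinite matrix measure whose $R$-block has finite support. The *mass* of $Y$ is $\mu([0,\theta])=\lim_{t\to\infty}tY(t)$.

To avoid degenerate measures, we regularize (4) for $t\ge1$:
$$
\Psi_k(Y,t):=\Phi_k(Y,t)+\sigma\omega(t)I,\qquad \omega(t):=\frac1{2(s+1)}\sum_{j=0}^s\frac1{t-j/(2s)}\le\frac1t.
$$
The constant $\sigma>0$ is chosen below. The next two lemmas are proved in the Appendix.

**Lemma 4.**

(a) Let $0<c\le1$, $0\preceq Y'\preceq cY$ and $t'\ge t/c$. If $\Psi_k(Y,t)$ is defined, then so is $\Psi_k(Y',t')$, and $\Psi_k(Y',t')\preceq c\Psi_k(Y,t)$. The same holds for $\Phi_k$.

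(b) Let $Y\in\mathcal M(\theta)$ with $\theta\ge1$. The set of $t>\theta$ where $\Psi_k(Y(t),t)$ is defined is an interval $(\theta',\infty)$. This function belongs to $\mathcal M(\theta')$, and its mass depends on $Y$ only through the mass of $Y$.

**Lemma 5.** Let $Q$ be a polynomial of degree $s$ with all roots in $(\theta,\infty)$. Let $Y\in\mathcal M(\theta)$ have a measure $\mu$ dominating that of $\sigma\omega I$. There is $\mathcal P_QY\in\mathcal M(\theta)$ with the same mass as $Y$, such that
$$
\mathcal P_QY(t)\preceq Y(t)\qquad(t>\theta),
$$
with equality at the roots of $Q$. It is a continuous, positively homogeneous function of the moments
$$
\int\lambda^jQ(\lambda)^{-2}d\mu(\lambda),\qquad j=0,\dots,2s+1. \tag{9}
$$

Let $\bar Y_k=\operatorname{diag}(\bar R_k,\bar G_k)$ be the trajectory of $\Psi_k$ starting from zero. We choose $\sigma$ so that, for all systems with coefficients in $\Theta$,
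$$
\bar Y_{N+1}(t)\text{ is defined and }\bar G_{N+1}(t)\le G(t)+\delta/t\quad\text{for }t\ge e^\delta\max(1,\lambda_{\max}). \tag{10}
$$
To see that this is possible, replace $B_k$ and $D_k$ by $[B_k\ \ \sqrt\sigma I_n]$ and $[D_k\ \ 0]$. This adds $\sigma I/t\succeq\sigma\omega(t)I$ to the Riccati equation. It also changes $FF^{\rm T}$ to $FF^{\rm T}+\sigma E$, where $E\succeq0$ is uniformly bounded by compactness. For small $\sigma$, Lemma 4(a) with $c=1$ gives
$$
\bar G_{N+1}(t)\le-\ln\det\big(I-(FF^{\rm T}+\sigma E)/t\big)+(N+1)\sigma/t.
$$
Since $I-FF^{\rm T}/t\succeq(1-e^{-\delta})I$, the right-hand side is $G(t)+O(\sigma)/t$ uniformly, which proves (10).

### 6.2 The recursion

Put $x_j:=2e^{-j/K}$ for $0\le j\le J$. For integers $i\ge-1$, define
$$
b_i:=e^{(i+3)\delta},\qquad T_i:=\{b_i\}\cup\{b_i(1+\delta+x_j):0\le j\le J\}.
$$
Let $Q_i$ be the monic polynomial of degree $s$ whose roots are the points of $T_{i-1}$ and of $T_i$, counted with multiplicity.

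Start with $\theta_0=1$ and $\widehat Y_0=0$. At step $k$, apply Lemma 4(b) to $\widehat Y_k\in\mathcal M(\theta_k)$. This gives $\theta_{k+1}:=\theta'$ and the function $Y^+(t):=\Psi_k(\widehat Y_k(t),t)$. Write $\ln\theta_{k+1}=(i+w)\delta$ with an integer $i$ and $0\le w<1$, and set
$$
\widehat Y_{k+1}:=(1-w)\mathcal P_{Q_i}Y^++w\,\mathcal P_{Q_{i+1}}Y^+. \tag{11}
$$
All the roots involved are at least $b_{i-1}>\theta_{k+1}$, so Lemma 5 applies. We call $i$ the *level* of the step. Both polynomials vanish on $T_i$, and hence (11) preserves the mass of $Y^+$ and its values on $T_i$.

Let $\widehat G$ be the scalar block of $\widehat Y_{N+1}$. The test accepts if and only if
$$
t\big(1-e^{-(2a+\widehat G(t))/\ell}\big)<e^{6\delta}\quad\text{for some }t\ge e^{4\delta}\theta_{N+1}. \tag{12}
$$

*Order.* The state consists of $\theta_k$ and two registers. They hold the moments (9) for the two terms in (11), multiplied by their weights. Each term is assigned to a register by the parity of its index. The order is
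$$
1+2\kappa(2s+2)=(16/\ln2+o(1))\kappa L^2,
$$
which is at most $24\kappa L^2$ for small $\varepsilon$.

*Continuity.* Consider reachable states converging to a reachable state. A nonzero register determines its term in (11) continuously, by Lemma 5. If a register tends to zero, so does the mass of its term, since the mass is linear in (9). A register changes its index only where it vanishes. Thus $\widehat Y_k(t)$ is continuous in the state for every $t>\theta_k$.

The function $t\lambda_{\max}(I-S_k(t))$ is nonincreasing. Therefore $\lambda_{\max}(I-S_k(t))$ is strictly above $1$ for $\theta_k<t<\theta_{k+1}$, and strictly below $1$ for $t>\theta_{k+1}$. It follows that $\theta_{k+1}$ is continuous in the state and the coefficients, and so is $Y^+(t)$ for $t>\theta_{k+1}$.

Pointwise convergence of Markov functions with uniformly bounded supports implies weak convergence of their measures. Hence the new moments are continuous. Since an index changes only at zero weight, the new registers are continuous too.

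### 6.3 Accuracy

*Systems with $\nu(F)<1$ are accepted.* Choose $t_0>\lambda_{\max}$ with $f(t_0)<1$. We may assume $t_0\ge1$, since $f(1)<1$ whenever $\lambda_{\max}<1$. Induction using (10) and Lemmas 4(a) and 5 shows that $\theta_k\le e^\delta t_0$ and $\widehat Y_k(t)\preceq\bar Y_k(t)$ for $t>e^\delta t_0$. At $t=e^{5\delta}t_0$, the left-hand side of (12) is then at most
$$
f(t)+\delta\le e^{5\delta}f(t_0)+\delta<e^{6\delta}.
$$

*Accepted systems have $\nu(F)<\gamma^2$.* Fix $t$ satisfying (12). Since $\theta_k$ is nondecreasing, the steps of a given level $i$ form an interval $k_0,\dots,k_1-1$. Let $\widetilde Y_k$ start from $\widetilde Y_{k_0}=\widehat Y_{k_0}$ and evolve by $\Psi_k$ without the compression (11).

We claim that $\widetilde Y_k$ has its measure in $[0,b_i)$ and shares its mass and its values on $T_i$ with $\widehat Y_k$, for $k_0\le k\le k_1$. Indeed, if this holds at $k<k_1$, both functions give the same matrix $S_k(b_i)$. It is positive definite because $b_i>\theta_{k+1}$. Lemma 4(b) and the exactness of (11) on $T_i$ give the claim at $k+1$.

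Now consider the rational function
$$
h(\lambda):=\prod_{j=0}^J\frac{x-x_j}{x+x_j},\qquad x:=1+\delta-\lambda/b_i.
$$
For $\lambda\in[0,b_i]$, we have $x\in[\delta,2]$. At least $K$ of the $x_j$ lie in $[x/e,x]$ and give factors of modulus below $1/2$. The other factors have modulus at most $1$, so $|h(\lambda)|\le2^{-K}\le\delta^2$. On the other hand, $t\ge b_ie^\delta$ corresponds to $x\le0$, and so $|h(t)|\ge1$.

Suppose $t\notin T_i$. The function
$$
\lambda\mapsto\frac1{t-\lambda}\Big(1-\frac{\lambda h(\lambda)}{t\,h(t)}\Big)
$$
is bounded at infinity and has only simple poles, all in $T_i$. By the claim, it has the same integral against the measures $\widetilde\mu$ and $\widehat\mu$ of $\widetilde Y_{k_1}$ and $\widehat Y_{k_1}$. Therefore, with $\eta_i:=\delta^2b_i/t$,
$$
\widetilde Y_{k_1}(t)-\widehat Y_{k_1}(t)=\int\frac{\lambda h(\lambda)}{t\,h(t)}\,\frac{d(\widetilde\mu-\widehat\mu)(\lambda)}{t-\lambda}\preceq\eta_i\big(\widetilde Y_{k_1}(t)+\widehat Y_{k_1}(t)\big).
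$$
Since $\eta_i\le1/2$, this implies
$$
\widetilde Y_{k_1}(t)\preceq e^{3\eta_i}\widehat Y_{k_1}(t). \tag{13}
$$
For $t\in T_i$, the inequality (13) is immediate. The $b_i$ form a geometric progression, so summation over the levels which occur gives
$$
\sum_i\eta_i\le\frac{\delta^2}{e^\delta-1}\le\delta. \tag{14}
$$

Put $t':=e^{3\delta}t$. Suppose $\bar Y_{k_0}(t')\preceq c\widehat Y_{k_0}(t)$ with $c\in[e^{-3\delta},1]$. Lemma 4(a) and (13) show that $\bar Y_{k_1}(t')$ is defined and
$$
\bar Y_{k_1}(t')\preceq c\widetilde Y_{k_1}(t)\preceq ce^{3\eta_i}\widehat Y_{k_1}(t).
$$
Start with $c=e^{-3\delta}$ at time zero and pass through the levels. By (14), the factor never exceeds $1$. Hence $Y_{N+1}(t')$ is defined and
$$
Y_{N+1}(t')\preceq\bar Y_{N+1}(t')\preceq\widehat Y_{N+1}(t).
$$
Thus $t'>\lambda_{\max}$ and $G(t')\le\widehat G(t)$. By (12),
$$
\nu(F)\le f(t')<e^{9\delta}=e^\varepsilon\le\frac1{1-\varepsilon}=\gamma^2.
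$$
This completes the proof of Theorem 1. ∎

The anisotropy level enters only the final condition (12), so a single pass of this recursion serves all $a>0$.

## 7. Conclusion

We have shown that the search over the parameter in ANBRL cannot be replaced by an exact continuous one-pass recursion of horizon-independent order. This separates every finite positive anisotropy level from the $\mathcal H_2$ and $\mathcal H_\infty$ cases.

With tolerance $\varepsilon$, the memory needed to serve all horizons is that of $(2+o(1))L/\ln L$ copies of the ANBRL recursion at a fixed anisotropy level. At a fixed anisotropy rate, it is that of $\Theta(L^2)$ copies.

The constants in Theorem 1(a) and (c) are not claimed to be sharp. The upper bounds count real numbers in exact arithmetic, and the numerical conditioning of the recursions has not been studied here.

## Appendix. Riccati steps and compression of Markov functions

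*Proof of Lemma 4.* Put $Z:=\operatorname{diag}(R,I_m/t)$, $\mathcal A:=[A_k\ B_k]$ and $\mathcal C:=[C_k\ D_k]$. Then $S_k=I-\mathcal CZ\mathcal C^{\rm T}$. For $Z\succ0$, the matrix inversion lemma turns (4) into
$$
R_{k+1}=\mathcal A(Z^{-1}-\mathcal C^{\rm T}\mathcal C)^{-1}\mathcal A^{\rm T}.
$$

In (a), we have $Z'\preceq cZ$, and hence $S_k'\succeq S_k\succ0$. For nonsingular $Z$ and $Z'$,
$$
Z'^{-1}-\mathcal C^{\rm T}\mathcal C\succeq c^{-1}(Z^{-1}-\mathcal C^{\rm T}\mathcal C),
$$
which proves the assertion for the $R$-block. The singular case follows by using $Z+uI$ and $Z'+cuI$ with $u\downarrow0$. For the $G$-block, apply $-\ln(1-cx)\le-c\ln(1-x)$ to the eigenvalues of $\mathcal CZ\mathcal C^{\rm T}$. Finally, $\omega(t')\le c\,\omega(t)$ because $t\omega(t)$ is nonincreasing.

In (b), finite support allows us to write $Z(t)=V(tI-H)^{-1}V^{\rm T}$, where $H$ is diagonal with spectrum in $[0,\theta]$. Put $H':=H+V^{\rm T}\mathcal C^{\rm T}\mathcal CV$. For $t>\theta$, the condition $S_k(t)\succ0$ is equivalent to $tI\succ H'$. Thus $\theta'=\max(\theta,\lambda_{\max}(H'))$. For $t>\theta'$, the step (4) gives
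$$
R_{k+1}(t)=\mathcal AV(tI-H')^{-1}V^{\rm T}\mathcal A^{\rm T},
$$
$$
-\ln\det S_k(t)=\ln\frac{\det(tI-H)}{\det(tI-H')}=\sum_j\int_{\lambda_j(H)}^{\lambda_j(H')}\frac{d\lambda}{t-\lambda}.
$$
The ordered eigenvalues satisfy $\lambda_j(H)\le\lambda_j(H')$. Both expressions are therefore Markov functions of the required kind, as is $\sigma\omega I$. Multiplying (4) by $t$ and letting $t\to\infty$ expresses the new mass through the old one. ∎

*Proof of Lemma 5.* We use the Galerkin form of the multipoint Padé approximant. Let $\varphi(\lambda):=Q(\lambda)^{-1}[1,\lambda,\dots,\lambda^s]^{\rm T}\otimes I_{n+1}$, and define
$$
H_j:=\int\lambda^j\varphi\,d\mu\,\varphi^{\rm T}\quad(j=0,1),\qquad V:=\int\varphi\,d\mu,
$$
$$
\mathcal P_QY(t):=V^{\rm T}(tH_0-H_1)^{-1}V.
$$
The matrices $H_0$, $H_1$ and $V$ are linear in (9). We have $H_0\succ0$, since $\mu$ has $s+1$ positive definite atoms, and $0\preceq H_1\preceq\theta H_0$. The construction respects the block structure of $\mu$. Hence $\mathcal P_QY\in\mathcal M(\theta)$, with the stated continuity and homogeneity.

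For a vector $x$ and $t>\theta$, completing the square gives
$$
x^{\rm T}Y(t)x=\max_g\int\big(2g^{\rm T}d\mu\,x-(t-\lambda)\,g^{\rm T}d\mu\,g\big),
$$
with the maximum attained at $g(\lambda)=x/(t-\lambda)$. Restricting to the functions $g=\varphi^{\rm T}v$ yields $x^{\rm T}\mathcal P_QY(t)x$, which proves the inequality. If $Q(t)=0$, the maximizer has this restricted form, so equality holds.

The constant function $x$ also equals $\varphi^{\rm T}v$ for some $v$. Then $Vx=H_0v$, and
$$
x^{\rm T}V^{\rm T}H_0^{-1}Vx=v^{\rm T}H_0v=x^{\rm T}\mu([0,\theta])x.
$$
Thus the mass is preserved. ∎
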